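# Centroid Splitting: Optimal Projection Complexity of Convex Optimization with a Learned Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-enabled ADMM learns an objective once, through its Moreau envelope, and reuses it for many constraint sets. This lowers the cost of an iteration but leaves the $O(1/N)$ rate unchanged. We study how many projections onto the constraint set are needed once the objective is known.

We introduce centroid splitting. If convex sets of primal and dual candidates can be described with $k$ bits to accuracies $r$ and $s$, it reaches optimality gap $\varepsilon$ with $O(k)+\tilde O(rs/\varepsilon)$ projections. The ADMM bound is the case $k=0$. We also prove a lower bound for each convex objective. For every separable objective with blocks of bounded size, a restarted version of the method matches this bound, up to logarithms and a factor of two in the radius.

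For envelopes given by input convex neural networks of bounded path norm, the optimal rate is $N^{-3/2}$ up to logarithms. The same upper bound holds for polyhedral objectives on which every deterministic black-box splitting method is limited to $1/N$.

## 1. Introduction

The Alternating Direction Method of Multipliers (ADMM) solves a constrained convex problem by alternating a proximal step on the objective with a projection onto the constraints (Boyd et al., 2011). If the feasible set has radius $R$ and the objective is $G$-Lipschitz, its averaged iterates have optimality gap $O(RG/N)$ after $N$ iterations.

In control and energy management, one objective is often minimized under many different constraints. The LEAF framework of Nguyen, Tran, Nguyen and Nghiem (2026) exploits this by fitting an input convex neural network (ICNN) to the Moreau envelope of the objective. The trained model replaces the proximal step in every instance. The projection cannot be learned in the same way, because the constraint set changes, and it is the remaining subproblem.

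A trained model, however, describes the objective everywhere, whereas ADMM uses it at one point per iteration. This raises a basic question about such methods: *can learning the objective reduce the number of projections, and by how much?*

This paper gives upper and lower bounds for every convex objective. They match for the separable objectives that LEAF reuses across horizons and dimensions. The results are the following.

- *A general upper bound.* Suppose a $k$-bit hint would locate any primal-dual candidate well enough to warm-start ADMM. Centroid splitting attains the warm-started bound without the hint, up to logarithms, using $O(k)$ extra projections (Theorems 1 and 2).
- *A lower bound for each objective.* The number of projections is bounded below by an explicit geometric invariant, the cube number of the objective (Theorem 3).
- *A characterization.* For each block-separable objective, the cube number also gives an upper bound (Theorem 4).
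- *A provable gain from learning.* ICNN envelopes and polyhedral objectives admit the rate $\tilde O(N^{-3/2})$, and this exponent is optimal. On polyhedral objectives, no deterministic method with $N$ proximal steps and $N$ projections improves on $1/N$ (Theorem 5).

All bounds count projections. Offline learning and computation with the known objective are not charged, and we make no claim about running time.

Section 2 discusses earlier work, and Section 3 sets up the problem. Sections 4 and 5 give the algorithms and the main theorems. Sections 6 and 7 contain applications, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Literature review

We consider four areas: learned solvers, black-box bounds, rates that depend on geometry, and the tools used in our proofs.

**Learned solvers.** LEAF and its scenario-based extension (Tran et al., 2026) keep the ADMM iteration and learn one of its steps. Other methods learn relaxation parameters (Lin et al., 2026) or warm starts (Sambharya et al., 2024). Dinitz et al. (2022) study portfolios of predictions. In Theorem 1, a portfolio of warm starts that covers a convex set costs only the logarithm of its size.

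**Black-box bounds.** The $O(1/N)$ rate is classical (Chambolle and Pock, 2011; He and Yuan, 2012). Lower bounds of this order are known for proximal and matrix-vector oracles (Nemirovsky, 1992; Woodworth and Srebro, 2016; Ouyang and Xu, 2021). They construct a hard objective, whereas Theorem 3 takes the objective as given. In dimension $n$, the center-of-gravity method needs $O(n\log(1/\varepsilon))$ queries (Nemirovsky and Yudin, 1983). Bubeck and Lee (2016) combine cutting planes with first-order methods.

**Rates that depend on geometry.** This is the closest line of work, and the exponents in two of our applications originate in it.

- Guzmán (2015) asked whether a small feasible set, such as an $\ell_1$ ball, improves Euclidean first-order rates. Martínez-Rubio et al. (2026) answer this for $\ell_p$ balls.
- The bound $\tilde\Theta(\varepsilon^{-2/3})$ appears for matrix-vector queries in games over a simplex (Kornowski and Shamir, 2025; Karmarkar et al., 2025, 2026).
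- Iteration counts of order $n^{1/3}$ are known for flow and regression problems with affine constraints, using reweighted least squares (Christiano et al., 2011; Chin et al., 2013).

Our contribution is a bound in terms of the covering numbers of arbitrary primal and dual sets, and a matching lower bound for individual objectives. The upper bound allows arbitrary convex constraints and uses unweighted projections.

**Tools.** Our inner and outer models come from level methods (Lemaréchal et al., 1995). Gilad-Bachrach et al. (2004) used centroids of log-concave measures to obtain margin bounds. The integral in Lemma 2 is a Wills functional, which Mourtada (2023) relates to covering numbers. Our estimate of it uses Maurey's sampling argument (Pisier, 1981) and is close in spirit to the geometric lemma of Milman and Szarek (2000). The lower bound combines a resisting oracle with the coordinate freezing of Lovett and Meka (2015).

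## 3. Problem Formulation

The norm $\|\cdot\|$ is Euclidean, $B_R$ is the closed ball of radius $R$ about the origin, and $C$ denotes an absolute constant. For a convex $f:\mathbb R^n\to\mathbb R$ with conjugate $f^*$, the *Fenchel gap* is
$$\Delta(x,y)=f(x)+f^*(y)-\langle x,y\rangle\ \ge 0 .$$
It is convex in each argument, and it vanishes exactly when $y\in\partial f(x)$.

Let $\mathcal H(X,r)$ be the natural logarithm of the least number of closed balls of radius $r$ that cover $X$. If $X$ is compact and convex, the centers can be taken in $X$, by projecting them onto it. We use four standard facts.

- **(F1)** A ball of radius $R$ in $\mathbb R^k$ satisfies $\mathcal H(B_R,r)\le k\ln(1+2R/r)$.
- **(F2)** If $Y$ is the convex hull of $m$ vectors of norm at most $G$, then $\mathcal H(Y,G/\sqrt l)\le l\ln m$ for every integer $l\ge1$ (Pisier, 1981).
- **(F3)** For a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12).
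- **(F4)** For a centered Gaussian vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák, 1967).

### 3.1 Optimization problem

Fix a convex $f:\mathbb R^n\to\mathbb R$ whose subgradients at points of $B_R$ have norm at most $G$. An instance is a nonempty closed convex set $\mathcal Z\subseteq B_R$, which includes any equality constraints. The problem is
$$J^\star=\min_{z\in\mathcal Z} f(z). \tag{1}$$

A *method* is a deterministic procedure that knows $f$ and accesses $\mathcal Z$ only through the projection $\Pi_{\mathcal Z}$. Given tolerances $\varepsilon>0$ and $\delta\in[0,1]$, it must return a point $z\in\mathcal Z$ with
$$f(z)-J^\star\le\max\{\varepsilon,\ \delta J^\star\}. \tag{2}$$
The *projection complexity* $N_f(R)$ is the least number of projections with which some method achieves (2) on every instance. We suppress $\varepsilon$ and $\delta$ in the notation and put
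$$L=\ln(2+RG/\varepsilon).$$
The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

### 3.2 Moreau envelopes

The Moreau envelope with penalty $\rho$ is $Mf(q)=\min_z\{f(z)+\frac\rho2\|q-z\|^2\}$. A convex model $g$ with $\rho$-Lipschitz gradient equals $M\hat f$ for a unique closed proper convex $\hat f$ (Nguyen et al., 2026). The subgradients of $\hat f$ are exactly the gradients of $g$. If these are bounded, $\hat f$ is finite.

The following standard inversion argument shows that learning the envelope amounts to knowing the objective. No smoothness of $f$ is needed.

**Proposition 1.** *Suppose $\|\nabla g\|\le G$ everywhere and $|g-Mf|\le\nu$ on $B_{R+G/\rho}$. Then $|\hat f-f|\le\nu$ on $B_R$. In particular, a feasible point with gap $\varepsilon$ for $\hat f$ has gap at most $\varepsilon+2\nu$ for $f$.*

**Proof:** For $z\in B_R$ and every $q$, we have $Mf(q)-\frac\rho2\|q-z\|^2\le f(z)$. Equality holds at $q=z+y/\rho$ for $y\in\partial f(z)$. Hence $f(z)$ is the maximum of the left side over $q\in B_{R+G/\rho}$. The same formula recovers $\hat f(z)$ from $g$, and the two maxima differ by at most $\nu$. $\square$

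From here on, $f$ denotes the known objective, which may be the learned function $\hat f$.

## 4. The Centroid Splitting Framework

ADMM with penalty $1/t$ seeks the point $x-ty$, where $(x,y)$ is a primal-dual solution. Centroid splitting searches the same space by cutting planes.

### 4.1 The candidate set

Fix nonempty compact convex sets $X,Y\subset\mathbb R^n$ and numbers $t,\gamma>0$. After queries $u_1,\dots,u_N$ with answers $w_i=\Pi_{\mathcal Z}(u_i)$, call a pair $(x,y)\in X\times Y$ a *candidate* if
$$\langle w_i-u_i,\ x-w_i\rangle\ge0,\qquad \langle y,w_i\rangle-f^*(y)\ge f(x)+\gamma\qquad(1\le i\le N). \tag{3}$$
The first inequalities say that $x$ may still be feasible. The second say that every point of $\operatorname{conv}\{w_i\}$ is worse than $x$ by at least $\gamma$. Define
$$W_N=\{x-ty:\ (x,y)\text{ is a candidate}\},\qquad W_0=X-tY .$$
These sets are compact, convex and decreasing in $N$.

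**Lemma 1.** *For any choice of queries, every point of $W_i$ is at distance at least $2\sqrt{t\gamma}$ from $u_i$.*

**Proof:** Let $(x,y)$ be a candidate after $i$ queries. By (3), $\langle y,w_i-x\rangle\ge\gamma+\Delta(x,y)\ge\gamma$. The vectors $A=x-w_i$ and $A'=w_i-u_i-ty$ therefore satisfy $\langle A,A'\rangle\ge t\gamma$. Hence
$$\|x-ty-u_i\|^2=\|A+A'\|^2\ge4\langle A,A'\rangle\ge4t\gamma. \qquad\square$$

The margin is of order $\sqrt\gamma$ rather than $\gamma$. Since $W_i$ is convex, the excluded ball yields an excluded halfspace.

### 4.2 A log-concave prior

Choose $r,s>0$ and set
$$t=r/s,\qquad \sigma^2=t\gamma,\qquad k=\mathcal H(X,r)+\mathcal H(Y,s).$$
Let $j$ be the least positive integer with
$$2^j\ge\Big(\frac{\operatorname{diam}X}{r}+\frac{\operatorname{diam}Y}{s}\Big)^2. \tag{4}$$
Let $S_X\subseteq X$ and $S_Y\subseteq Y$ be the centers of minimal covers of radii $r$ and $s$. Then $S=S_X-tS_Y$ is a subset of $W_0$ with at most $e^k$ elements, and every point of $W_0$ is within $2r$ of $S$.

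A mixture of Gaussians centered on $S$ need not be log-concave, so (F3) would not apply to it. We use the log-concave function
$$\psi(u)=(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac{\operatorname{dist}(u,\operatorname{conv}S)^2}{2\sigma^2}\Big). \tag{5}$$
The next lemma shows that taking the convex hull adds little mass, in any dimension.

**Lemma 2.** $\displaystyle \ln\int\psi\ \le\ 3k+\frac{(4j^2+1)r^2}{2\sigma^2}$.

**Proof:** See Appendix A.

### 4.3 The centroid splitting algorithm

**Algorithm 1** (input: $X,Y,r,s,\gamma$). Set $P_0=\mathbb R^n$. For $i=1,2,\dots$:

1. Let $u_i$ be the centroid of $\psi$ restricted to $P_{i-1}$.
2. Compute $w_i=\Pi_{\mathcal Z}(u_i)$.
3. If $W_i=\emptyset$, return a minimizer of $f$ over $\operatorname{conv}\{w_1,\dots,w_i\}$.
4. Otherwise, let $\theta_i$ be the unit vector pointing from $u_i$ to its nearest point in $W_i$. Set $P_i=P_{i-1}\cap\{u:\langle\theta_i,u-u_i\rangle\ge0\}$.

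The output is a convex combination of projections, so it is exactly feasible.

### 4.4 The restarted algorithm

An approximate primal-dual pair confines the solution to smaller sets. Call a triple $(w,\alpha,\eta)$ *admissible* if
$$w\in B_R,\qquad\alpha\in B_G,\qquad\eta\ge\max\{\varepsilon,\ \delta f(w)/2,\ \Delta(w,\alpha)\}.$$
Its *local sets* are
$$X=\{x\in B_R:\ f(x)\le f(w),\ \Delta(x,\alpha)\le\eta\},\qquad Y=\{y\in B_G:\ \Delta(w,y)\le\eta\}. \tag{6}$$
They are compact and convex, with $w\in X$ and $\alpha\in Y$.

**Algorithm 2.** Query the origin, and then repeat:

1. From all queries so far, form
$$\mathcal Z_{\rm in}=\operatorname{conv}\{w_i\},\qquad \mathcal Z_{\rm out}=\{x\in B_R:\langle w_i-u_i,x-w_i\rangle\ge0\text{ for all }i\}.$$
2. Let $w$ minimize $f$ over $\mathcal Z_{\rm in}$, and let $x_0$ minimize $f$ over $\mathcal Z_{\rm out}$. Choose $\alpha\in\partial f(x_0)$ with $\langle\alpha,x-x_0\rangle\ge0$ on $\mathcal Z_{\rm out}$.
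3. Put $\eta=f(w)-f(x_0)$. If $\eta\le\max\{\varepsilon,\delta f(x_0)\}$, return $w$.
4. Run Algorithm 1 on the sets (6) with $\gamma=\eta/2$, choosing $r$ and $s$ as in Appendix C.

## 5. Theoretical Analysis

**Theorem 1 (Covering bound).** *For every input, Algorithm 1 stops after at most*
$$1+8\big(\mathcal H(X,r)+\mathcal H(Y,s)\big)+12\,j^2\,\frac{rs}{\gamma} \tag{7}$$
*projections. If $X$ contains a solution of (1), and $Y$ contains every subgradient of $f$ at points of $\mathcal Z$, then the output $z\in\mathcal Z$ satisfies $f(z)<J^\star+\gamma$.*

**Proof:** See Appendix B.

**Remark 1.** Take $X=B_R$, $Y=B_G$, $s=G$ and $\gamma=\varepsilon\le RG$. With $r=R$, the bound (7) is $O(RG/\varepsilon)$, as for ADMM. With $r=R(\varepsilon/RG)^2$, it is $O(nL)$, as for the center-of-gravity method. The improvements below come from intermediate radii.

To describe a single objective, define its *local entropy*
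$$E_f(R)=\sup_{(w,\alpha,\eta)}\ \inf_{r,s>0}\Big\{\mathcal H(X,r)+\mathcal H(Y,s)+\frac{rs}\eta\Big\}, \tag{8}$$
where the supremum is over admissible triples and $X,Y$ are their local sets.

**Theorem 2 (Upper bound for each objective).** *Algorithm 2 achieves (2) with at most $CL^3(1+E_f(R))$ projections.*

**Proof:** See Appendix C.

For the lower bound, a *$k$-cube with edge $a$* is a set $c+\sum_{i=1}^k[0,1]e_i$, where the $e_i$ are orthogonal vectors of length $a$.

**Definition 1 (Cube number).** The cube number $d_f(R)$ is the largest $k$ for which there are $k$-cubes $X\subseteq B_R$ and $Y\subset\mathbb R^n$, with edges $a$ and $b$, such that
$$ab\ \ge\ \max\{\varepsilon,\ \delta f(x),\ \Delta(x,y)\}\qquad\text{for all }x\in X,\ y\in Y. \tag{9}$$
It is zero if no such cubes exist.

Condition (9) says that every point of $Y$ is an approximate subgradient at every point of $X$. Thus $f$ has $k$ nearly flat directions and $k$ sharply curved directions at the same place.

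**Lemma 3.** *Let $X\subseteq B_R$ and $Y$ be $k$-cubes with edges $a$ and $b$. Consider a method that makes at most $N$ projections and always returns a feasible point, where $k\ge3N+6$. There are an affine subspace $\mathcal A$ and points $x\in X\cap\mathcal A$ and $y\in Y$ such that the output $\hat z$ on $\mathcal Z=\mathcal A\cap B_R$ satisfies*
$$\langle y,\hat z-x\rangle=ab/32 .$$

**Proof:** See Appendix D.

**Theorem 3 (Lower bound for each objective).** *Every convex $f:\mathbb R^n\to\mathbb R$ satisfies $N_f(R)\ge d_f(R)/195-2$.*

**Proof:** Take cubes as in (9) with $k=d_f(R)$. Adding their edge vectors in disjoint groups of 65 gives subcubes of dimension $k'=\lfloor k/65\rfloor$ with edge product $65ab$.

Suppose a method achieves (2) with $N$ projections and $k'\ge3N+6$. Apply Lemma 3 to the subcubes. Then
$$f(\hat z)\ge\langle y,\hat z\rangle-f^*(y)=f(x)-\Delta(x,y)+\tfrac{65}{32}ab>f(x)+ab .$$
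Since $x$ is feasible, $J^\star\le f(x)$. So (9) gives $f(\hat z)-J^\star>\max\{\varepsilon,\delta J^\star\}$, a contradiction. Hence $3N+5\ge k'>k/65-1$. $\square$

Call $f$ *$p$-separable* if, in some orthonormal basis, $f(z)=\sum_if_i(z_i)$ with disjoint blocks $z_i$ of dimension at most $p$. When $\delta>0$, we also require $f_i\ge0$.

**Theorem 4 (Characterization).** *For every $p$-separable convex $f$ and all tolerances $\varepsilon,\delta$,*
$$\frac{d_f(R)}{195}-2\ \le\ N_f(R)\ \le\ C\,\big(d_f(2R)+1\big)\,L^3\,(pL+\ln n).$$
*Algorithm 2 attains the upper bound.*

**Proof:** See Appendix E.

**Remark 2.** Theorem 4 needs neither smoothness nor strong convexity. It compares Algorithm 2 with all deterministic methods, including those designed or trained for the particular objective. The comparison is in the worst case over constraint sets, so prior knowledge of the constraints could reduce the count further.

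## 6. Learned Envelopes and Model Predictive Control

### 6.1 ICNN envelopes

Let $\mathcal F(m,G)$ be the class of finite convex functions whose subgradients all lie in the convex hull of some $m$ vectors of norm at most $G$. It contains every maximum of $m$ affine functions with slopes of norm at most $G$.

It also contains the objectives learned by LEAF. Consider an ICNN $g$ (Amos et al., 2017) with $m$ units whose activations have derivatives in $[0,1]$, such as softplus. Let $a_i$ be the vector of input weights of unit $i$. Let $\omega_i$ be the sum, over paths from that unit to the output, of the products of the weights along the path. The *path norm* is $G=\sum_i\omega_i\|a_i\|$.

The chain rule gives $\nabla g(q)=\sum_ic_i(q)a_i$ with $0\le c_i(q)\le\omega_i$. So $\nabla g(q)$ lies in the convex hull of $0$ and the vectors $Ga_i/\|a_i\|$ with $a_i\ne0$. If $g=M\hat f$, then $\hat f\in\mathcal F(m+1,G)$.

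**Theorem 5 (Gain from learning).** *Let $\delta=0$ and $0<\varepsilon\le RG$.*

*(i) Every $f\in\mathcal F(m,G)$ satisfies $N_f(R)\le C\,(RG/\varepsilon)^{2/3}(\ln m+L^2)$, in every dimension.*

*(ii) There is an objective whose envelope is a one-hidden-layer ICNN of path norm $G$, and for which $N_f(R)\ge(RG/\varepsilon)^{2/3}/195-3$.*

*(iii) Let $n\ge6N+12$. Suppose a deterministic algorithm does not know $f$ and always returns a feasible point. It may make $N$ projections and $N$ proximal queries with arbitrary step sizes, each proximal query also returning the objective value. Then, for some $\mathcal Z\subseteq B_R$ and some maximum $f\in\mathcal F(N+1,G)$ of $N+1$ linear functions, its gap is at least $RG/(24(N+2))$.*

**Proof:** (i) Apply Theorem 1 with $X=B_R$, $r=R$ and $\gamma=\varepsilon$. Let $Y$ be the convex hull of the $m$ vectors, and take $s=G/\sqrt l$ with $l=\lceil(RG/\varepsilon)^{2/3}\rceil$. Then $j=O(L)$, and (F2) gives the bound.

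(ii) Let $k=\lfloor(RG/\varepsilon)^{2/3}\rfloor$, and on $\mathbb R^{2k}$ let $f(z)=\frac Gk\sum_{i\le k}\max\{0,z_i\}$. Its envelope is a sum of $k$ one-sided Huber units, each with output weight $G/k$. The cubes
$$X=\{0\}\times[-R/\sqrt k,R/\sqrt k]^k,\qquad Y=[0,G/k]^k\times\{0\}$$
have $\Delta=0$ and edge product $2RG/k^{3/2}\ge\varepsilon$. Apply Theorem 3.

(iii) Put $k=3N+6$. Answer the proximal queries using $f_0(z)=G\|(z_1,\dots,z_k)\|$. Each answer $p_i$ determines a subgradient $y_i\in\partial f_0(p_i)$, with $\langle y_i,p_i\rangle=f_0(p_i)$.

Consider any maximum of linear minorants of $f_0$ that includes all the $\langle y_i,\cdot\rangle$. It has value $f_0(p_i)$ and subgradient $y_i$ at $p_i$, so it gives the same answers. The algorithm run with $f_0$ is therefore a method that always returns a feasible point.

Let $Y$ be the centered cube of edge $2G/\sqrt k$ in the first $k$ coordinates. Let $X$ be the centered cube of edge $2R/\sqrt k$ in the next $k$ coordinates. Lemma 3 gives an instance and points $x,y$ with $f_0(x)=\langle y,x\rangle=0$ and $\langle y,\hat z\rangle=RG/(8k)$. Take
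$$f=\max\{\langle y,\cdot\rangle,\langle y_1,\cdot\rangle,\dots,\langle y_N,\cdot\rangle\}.$$
Then $J^\star\le f(x)\le0$, while $f(\hat z)\ge RG/(8k)$. $\square$

Part (iii) covers ADMM with any deterministic rule for penalties, relaxation, momentum and restarts. By part (i), the same objectives can be solved to gap $\tilde O(RG/N^{3/2})$ with $N$ projections once they are known.

### 6.2 Model predictive control

An MPC cost $f(z)=\sum_{i=1}^Tc(z_i)$ is separable with $p=n_x+n_u$. Theorem 4 therefore applies, with a loss that is only polylogarithmic in the horizon when $R$ and $G$ grow polynomially. The bounds also show when learning cannot help.

**Proposition 2.** *Let $c$ be $G_0$-Lipschitz. Suppose the points of some segment of length $a_0$ in $B_{R_0}$ share a subgradient. Suppose also that the subdifferential at some point of $B_{R_0}$ contains a segment of length $b_0$. For $R=R_0\sqrt T$, $\varepsilon=T\varepsilon_0$ and $\delta=0$,*
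$$\frac1{195}\Big\lfloor\min\Big\{\frac T2,\frac{a_0b_0}{4\varepsilon_0}\Big\}\Big\rfloor-2\ \le\ N_f(R)\ \le\ 1+\frac{192R_0G_0}{\varepsilon_0}.$$

**Proof:** The upper bound is (7) with $X=B_R$, $Y=B_G$, $r=R$ and $s=G=G_0\sqrt T$, for which $j=4$.

Let $k$ be the integer part in the lower bound, and assume $k\ge1$. Take $2k$ disjoint groups, each of $\lfloor T/2k\rfloor\ge T/4k$ stages. In each of the first $k$ groups, move the primal variables together along the first segment. In each of the others, move the dual variables together along the second segment. Fix all remaining variables so that the Fenchel gap of every stage is zero. This gives $k$-cubes with $\Delta=0$ and $ab\ge a_0b_0T/4k\ge\varepsilon$. $\square$

Thus, for additive costs with a flat piece and a kink, the order $1/\varepsilon_0$ is optimal over long horizons. In contrast, a peak cost $\max_i\langle h,z_i\rangle$ belongs to $\mathcal F(T,\|h\|)$ and has the faster rate of Theorem 5.

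## 7. Examples

### 7.1 Example 1: Convex quadratic objectives

Let $f(z)=\frac12z^\top Qz$, where $Q$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and $n\ge2$. Take $G=\lambda_1R$, $\delta=0$ and $\varepsilon\le\lambda_nR^2$. Then
$$N_f(R)=\tilde\Theta(k),\qquad k=\max\Big\{i\le n/2:\ i\le\sqrt{\lambda_i/\lambda_{n+1-i}}\Big\}.$$
Outlying eigenvalues at both ends of the spectrum therefore have an additive cost. This is familiar from conjugate gradients (Axelsson and Lindskog, 1986). Here it holds under arbitrary convex constraints.

*Lower bound.* Take centered cubes $X$ and $Y$ along the $k$ lowest and the $k$ highest eigenvectors, with $ab=\varepsilon$ and $b/a=\sqrt{\lambda_k\lambda_{n+1-k}}$. Then $ka^2\le\varepsilon/\lambda_n\le R^2$, and
$$\Delta\le\tfrac k8\big(a^2\lambda_{n+1-k}+b^2/\lambda_k\big)\le\varepsilon/4 .$$
Theorem 3 applies.

*Upper bound.* Consider local sets (6). Orthogonally to the $k$ lowest eigenvectors, $X$ has radius at most $r_0=\sqrt{2\eta/\lambda_{n-k}}$. Orthogonally to the $k$ highest, $Y$ has radius at most $s_0=\sqrt{2\eta\lambda_{k+1}}$. The maximality of $k$ gives $r_0s_0\le2(k+1)\eta$. Choose
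$$r=2\min\{R,\max\{r_0,\eta/G\}\},\qquad s=2\min\{G,\max\{s_0,\eta/R\}\}.$$
Then $rs\le8(k+1)\eta$, and (F1) bounds each covering entropy by $k\ln(1+2RG/\eta)$. So $E_f(R)=O(kL)$, and Theorem 2 applies.

### 7.2 Example 2: Minimization of the $\ell_1$ norm

Let $f=\|\cdot\|_1$, with $\delta>0$ and $\varepsilon\le\delta R$. Even when the optimal value is known, the classical ADMM bound for relative gap $\delta$ is $O(\sqrt n/\delta)$. The optimal count is
$$N_f(R)=\tilde\Theta\big(\min\{n,\ n^{1/3}\delta^{-2/3}\}\big).$$

*Upper bound.* The local set $X$ lies in the $\ell_1$ ball of radius $2\eta/\delta$, and $Y\subseteq B_{\sqrt n}$. By (F2),
$$E_f(R)\le l\ln(2n)+\frac{2\sqrt n}{\delta\sqrt l}.$$
Take $l=\lceil(n/\delta^2)^{1/3}\rceil$. Remark 1 gives the alternative bound $O(nL)$.

*Lower bound.* Let $k=\lfloor\min\{n/2,(n/\delta^2)^{1/3}\}\rfloor$ and $X=[0,R/k]^k\times\{0\}$. Form $k$ groups of $\lfloor(n-k)/k\rfloor$ of the remaining coordinates. Let $Y$ consist of the vectors that equal 1 on the first $k$ coordinates, take a constant value in $[-1,1]$ on each group, and vanish elsewhere. Then $\Delta=0$, $f\le R$ on $X$, and $ab\ge R\sqrt n/k^{3/2}\ge\delta R$.

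### 7.3 Example 3: Entropy maximization

Let $\mathcal Z$ be a closed convex subset of the probability simplex, let $f(z)=\sum_iz_i\ln z_i$, and let $\varepsilon\le1$. Replace each summand below $\varepsilon/n$ by its tangent at that point. The result is finite and convex on $\mathbb R^n$, and it differs from $f$ by at most $\varepsilon$ on the simplex. Its gradients there lie in $Y=[1+\ln(\varepsilon/n),1]^n$.

Apply Theorem 1 with $X$ equal to the simplex, $\gamma=\varepsilon$, $s=\operatorname{diam}Y$, and $r=1/\sqrt l$ for $l=\lceil(n/\varepsilon^2)^{1/3}\rceil$. By (F2), gap $2\varepsilon$ is reached with $\tilde O(n^{1/3}\varepsilon^{-2/3})$ projections.

## 8. Conclusion

A learned objective can reduce the number of projections as well as the cost of a proximal step. Centroid splitting turns covering bounds for the primal and dual sets into convergence rates. For each separable objective with bounded blocks, its restarted form is optimal up to logarithms and a factor of two in the radius. The cube number identifies both the cases in which the ADMM rate can be improved and those in which it cannot.

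Three questions remain open. Theorems 2 and 3 hold for every convex objective, but we do not characterize the complexity of all nonseparable ones. The lower bounds concern deterministic methods. Finally, the algorithm computes centroids of log-concave densities, and a practical solver would need a cheaper rule with the same guarantee.

## Appendix A. Proof of Lemma 2

For $v,v'\in S$, the midpoint $(v+v')/2$ lies in the convex set $W_0$. It can therefore be written as $v''+e$ with $v''\in S$ and $\|e\|\le2r$. Fix one such $e$ for each pair, and let $S'$ be the set of these vectors. Then $|S'|\le e^{2k}$.

We claim that every average of $2^i$ points of $S$, with repetitions allowed, lies in $S+i\operatorname{conv}S'$. This is clear for $i=0$. An average of $2^{i+1}$ points is the midpoint of two averages $v+ic$ and $v'+ic'$, with $c,c'\in\operatorname{conv}S'$. It equals
$$v''+e+i\,\frac{c+c'}2\ \in\ S+(i+1)\operatorname{conv}S',$$
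which proves the claim.

Fix $u$, and write its nearest point in $\operatorname{conv}S$ as the mean of a random element of $S$. Let $\bar v$ be the average of $2^j$ independent copies. By (4),
$$\mathbb E\|u-\bar v\|^2\le\operatorname{dist}(u,\operatorname{conv}S)^2+2^{-j}(\operatorname{diam}W_0)^2\le\operatorname{dist}(u,\operatorname{conv}S)^2+r^2 .$$
Hence there are $v\in S$ and $c\in\operatorname{conv}S'$ with
$$\operatorname{dist}(u,\operatorname{conv}S)^2\ge\|u-v-jc\|^2-r^2\ge\|u-v\|^2-2j\max_{e\in S'}\langle u-v,e\rangle-r^2 .$$

Let $\phi$ be the density of $\mathcal N(0,\sigma^2I)$. For every $u$, we obtain
$$\psi(u)\le \exp\Big(\frac{r^2}{2\sigma^2}\Big)\sum_{v\in S}\sum_{e\in S'}\phi(u-v)\exp\Big(\frac{j\langle u-v,e\rangle}{\sigma^2}\Big).$$
Each summand integrates to $\exp(j^2\|e\|^2/2\sigma^2)\le\exp(4j^2r^2/2\sigma^2)$. There are at most $\exp(3k)$ summands. $\square$

## Appendix B. Proof of Theorem 1

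Suppose $W_N\ne\emptyset$ after $N$ queries. We bound the mass of $P_N$ from both sides.

The restriction of $\psi$ to $P_{i-1}$ is log-concave, and the $i$-th cut passes through its centroid. By (F3), the cut keeps a fraction of the mass between $1/e$ and $1-1/e$. So all centroids are well defined, and
$$\int_{P_N}\psi\le(1-1/e)^N\int\psi. \tag{10}$$

Choose $v\in W_N$. For each $i\le N$, we have $v\in W_i$. Lemma 1 and the convexity of $W_i$ give $\langle\theta_i,v-u_i\rangle\ge2\sigma$. Therefore $v+A\subseteq P_N$, where
$$A=\{\xi:\ |\langle\theta_i,\xi\rangle|\le2\sigma\text{ for all }i\le N\}.$$
Choose $v'\in S$ such that $h=v-v'$ has norm at most $2r$. Since $\psi(u)\ge\phi(u-v')$ and $A$ is symmetric,
$$\int_{P_N}\psi\ge\int_A\phi(\xi+h)\,d\xi=e^{-\|h\|^2/2\sigma^2}\int_A\phi(\xi)\cosh\frac{\langle\xi,h\rangle}{\sigma^2}\,d\xi\ge e^{-2r^2/\sigma^2}(0.95)^N. \tag{11}$$
The last step uses (F4), since a standard normal variable lies in $[-2,2]$ with probability above $0.95$.

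We have $0.95/(1-1/e)>3/2$ and $r^2/\sigma^2=rs/\gamma$. Combining (10), (11) and Lemma 2 gives
$$N\ln\tfrac32\le3k+\frac{4j^2+5}{2}\cdot\frac{rs}\gamma .$$
Since $j\ge1$, this implies $N\le8k+12j^2rs/\gamma$, which proves (7).

Let $z$ be the output. By its optimality, some $y\in\partial f(z)\subseteq Y$ satisfies $\langle y,w_i-z\rangle\ge0$ for all $i$. Hence $\langle y,w_i\rangle-f^*(y)\ge f(z)$ for all $i$.

A solution $x\in X$ of (1) satisfies the first inequalities in (3), because it lies in $\mathcal Z$. If $f(z)\ge J^\star+\gamma$, then $(x,y)$ would be a candidate. No candidate exists at termination, so $f(z)<J^\star+\gamma$. $\square$

## Appendix C. Proof of Theorem 2

Since $\mathcal Z_{\rm in}\subseteq\mathcal Z\subseteq\mathcal Z_{\rm out}$, we have $f(x_0)\le J^\star\le f(w)$. The stopping rule therefore implies (2).

*Admissibility.* Suppose the algorithm does not stop. For $x\in\mathcal Z_{\rm out}$,
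$$\Delta(x,\alpha)=f(x)-f(x_0)-\langle\alpha,x-x_0\rangle\le f(x)-f(x_0). \tag{12}$$
In particular, $\Delta(w,\alpha)\le\eta$. Also $\eta>\varepsilon$, and $\delta f(w)=\delta f(x_0)+\delta\eta\le2\eta$. So $(w,\alpha,\eta)$ is admissible.

*Progress.* Let $w'$ and $x_0'$ be the points of step 2 after the call to Algorithm 1. Choose $y'\in\partial f(w')$ with $\langle y',z-w'\rangle\ge0$ on the new $\mathcal Z_{\rm in}$. Then
$$\langle y',z\rangle-f^*(y')\ge f(w')\qquad\text{for all $z$ in the new }\mathcal Z_{\rm in}. \tag{13}$$

We check that $(x_0',y')\in X\times Y$.

- The point $x_0'$ lies in the old $\mathcal Z_{\rm out}$, and $f(x_0')\le J^\star\le f(w)$. So (12) gives $x_0'\in X$.
- Taking $z=w$ in (13) gives $\Delta(w,y')\le f(w)-f(w')\le\eta$. So $y'\in Y$.

If $f(w')-f(x_0')\ge\eta/2$, then (13) would make $(x_0',y')$ a candidate. Hence each call at least halves $\eta$. Initially $\eta\le2RG$, so there are $O(L)$ calls.

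*Cost of a call.* Choose $r,s$ for which the expression in (8) is at most $E_f(R)+1$. Replacing them by $\min\{r,R\}$ and $\min\{s,G\}$ does not increase it.

If now $rs<\min\{\eta,RG\}$, enlarge the radii, keeping $r\le R$ and $s\le G$, until equality holds. This adds at most 1 to the expression. Both $R/r$ and $G/s$ are then at most $\max\{1,RG/\varepsilon\}$, so $j=O(L)$. By (7), the call uses $O(L^2(1+E_f(R)))$ projections. $\square$

## Appendix D. Proof of Lemma 3

*Reduction to affine projections.* Suppose an affine subspace $\mathcal A$ meets $B_R$. Then $\mathcal A\cap B_R$ is a ball in $\mathcal A$, whose center and radius are determined by $\Pi_{\mathcal A}(0)$. The projection of $u$ onto this ball is determined by $\Pi_{\mathcal A}(0)$ and $\Pi_{\mathcal A}(u)$. It therefore suffices to answer $N+1$ queries to $\Pi_{\mathcal A}$, the first of them at the origin.

*Invariants.* Let $x^c,y^c$ be the centers of the cubes. Put
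$$a_1=a/4,\qquad b_1=b/4,\qquad\gamma=a_1b_1/2=ab/32 .$$
Start with $x=x^c$ and with any nonzero $y\in Y$ satisfying $\|y-y^c\|\le b_1$. Fix $z=x+\gamma y/\|y\|^2$ for the whole construction.

After $i$ queries, we maintain $x\in X$, $y\in Y$, and orthogonal subspaces $U,V$, each of dimension at most $i$, such that:

- (a) $x-z\perp V$, $\ y\perp U$, and $\langle y,z-x\rangle=\gamma$;
- (b) $\|x-x^c\|^2\le(i+1)a_1^2$ and $\|y-y^c\|^2\le(i+1)b_1^2$;
- (c) every query $u$ so far satisfies $u-z\in U+V$ and was answered by $z+\Pi_U(u-z)$.

These hold initially with $U=V=\{0\}$. By (c), the answers are the correct projections onto both $z+U$ and $z+V^\perp$. By (a), the second of these sets contains $x\in B_R$. So the answer at the origin lies in $B_R$, and it belongs to both sets.

*Moving inside the cubes.* Let $u$ be the $i$-th query, with $i\le N+1$. Use coordinates along the edges of each cube, measured from its center. Call a coordinate of $x$ *frozen* if its absolute value exceeds $a_1$, and likewise for $y$ with $b_1$. By (b), each point has at most $i-1$ frozen coordinates.

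Choose a vector $\xi$ of length $a_1$, parallel to $X$, that vanishes on the frozen coordinates of $x$ and is orthogonal to
$$U+V,\quad u-z,\quad x-z,\quad y,\quad x-x^c .$$
Then choose a vector $\zeta$ of length $b_1$, parallel to $Y$, that vanishes on the frozen coordinates of $y$ and is orthogonal to
$$U+V,\quad u-z,\quad x-z,\quad y,\quad y-y^c,\quad\xi .$$
Each choice imposes at most $3i+2\le3N+5<k$ linear conditions, so both are possible. The points $x'=x+\xi$ and $y'=y+\zeta$ stay in their cubes. By orthogonality, they satisfy (b) and $\langle y',z-x'\rangle=\gamma$.

*Extending the subspaces.* Let $F=(U+V)^\perp$. Let $d,\tilde x,\tilde y$ be the projections of $u-z$, $x-z$, $y$ onto $F$. By (a), $\langle\tilde x,\tilde y\rangle=-\gamma$. The vectors $\xi,\zeta$ lie in $F$, and they are orthogonal to each other and to $d,\tilde x,\tilde y$. For all real $\lambda,\mu$,
$$\|\lambda(\tilde x+\xi)+\mu(\tilde y+\zeta)\|^2-\|\lambda\tilde x-\mu\tilde y\|^2=\lambda^2a_1^2+\mu^2b_1^2-4\lambda\mu\gamma=(\lambda a_1-\mu b_1)^2\ge0 .$$
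Consequently,
$$\lambda(\tilde x+\xi)+\mu(\tilde y+\zeta)\ \mapsto\ \langle d,\lambda\tilde x-\mu\tilde y\rangle$$
is a well-defined linear functional of norm at most $\|d\|$ on the span of $\tilde x+\xi$ and $\tilde y+\zeta$.

Represent this functional by a vector in that span. Since $\dim F\ge k-2N\ge3$, we can add a component in $F$ orthogonal to the span and obtain $h\in F$ with
$$\|h\|=\|d\|,\qquad\langle h,\tilde x+\xi\rangle=\langle d,\tilde x\rangle,\qquad\langle h,\tilde y+\zeta\rangle=-\langle d,\tilde y\rangle. \tag{14}$$

Add $d+h$ to $U$ and $d-h$ to $V$. These two vectors lie in $F$ and are orthogonal, so the enlarged subspaces are orthogonal. By (14), $x'-z\perp d-h$ and $y'\perp d+h$, which restores (a). The enlarged sum contains $d$, and hence $u-z$. Earlier answers are unchanged, because the new directions lie in $F$. Answering with $z+\Pi_U(u-z)$ restores (c).

*The output.* The method receives the same answers on $(z+U)\cap B_R$ and on $(z+V^\perp)\cap B_R$, so it returns the same point $\hat z$ on both. Feasibility on the first instance forces $\hat z\in z+U$. By (a),
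$$\langle y,\hat z-x\rangle=\langle y,z-x\rangle=\gamma .$$
Take $\mathcal A=z+V^\perp$, which contains $x$. $\square$

## Appendix E. Proof of Theorem 4

Put $d=d_f(2R)$ and $K=8d+9$. By Theorems 2 and 3, it suffices to prove $E_f(R)\le CK(pL+\ln n)$.

Fix an admissible triple with local sets $X,Y$. If $\eta\ge RG$, the choice $r=R$, $s=G$ makes the expression in (8) at most 1. So assume $\eta<RG$. For $a,b>0$, define
$$m_X(a)=\max_{x\in X}\sum_i\min\Big\{1,\frac{\|x_i-w_i\|^2}{a^2}\Big\},\qquad m_Y(b)=\max_{y\in Y}\sum_i\min\Big\{1,\frac{\|y_i-\alpha_i\|^2}{b^2}\Big\},$$
where subscripts now denote blocks. Both functions are continuous, because $X$ and $Y$ are compact.

*Step 1: if $ab=4\eta$, then $m_X(a)<K$ or $m_Y(b)<K$.*

Suppose that both sums are at least $K$, at points $x$ and $y$. Assign each block independently to one of two sets $I,J$, with equal probabilities. If numbers in $[0,1]$ have total $M\ge K$, then the part assigned to a given set has mean $M/2$ and variance at most $M/4$. By Chebyshev's inequality, this part is below $M/4$ with probability at most $4/M<1/2$. So there is a partition for which the $x$-sum over $I$ and the $y$-sum over $J$ are both at least $K/4$.

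Collect the blocks of $I$ into groups, closing a group as soon as its sum reaches 1. Each group has sum less than 2, and the remainder has sum less than 1. Since $K/4>2d+1$, we obtain at least $d+1$ groups.

The restriction of $x-w$ to each group has norm at least $a$. Shrink $d+1$ of these restrictions to length $a$, and let $X'$ be the cube they generate from the vertex $w$. In the same way, use $y-\alpha$ and $J$ to build a $(d+1)$-cube $Y'$ with edge $b$ and vertex $\alpha$.

Let $x'\in X'$ and $y'\in Y'$. For $i\in I$, we have $x_i'\in[w_i,x_i]$ and $y_i'=\alpha_i$. For $i\in J$, we have $x_i'=w_i$ and $y_i'\in[\alpha_i,y_i]$. The Fenchel gap is a sum of nonnegative block gaps, each convex in either argument. Therefore
$$\Delta(x',y')\le\Delta(w,\alpha)+\Delta(x,\alpha)+\Delta(w,y)\le3\eta .$$
The same blockwise argument gives $\|x'\|^2\le\|w\|^2+\|x\|^2\le2R^2$. If $\delta>0$, then $f_i\ge0$, and so
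$$\delta f(x')\le\delta\big(f(w)+f(x)\big)\le2\delta f(w)\le4\eta .$$
Finally, $\varepsilon\le\eta$. Thus $X'\subseteq B_{2R}$ and $Y'$ satisfy (9) in dimension $d+1$, contrary to the definition of $d$.

*Step 2: a common scale.*

Let $a$ range over $[2\eta/G,2R]$, with $b=4\eta/a$. At the right endpoint, $m_X(2R)\le1$. At the left endpoint, $m_Y(2G)\le1$. The sets $\{a:m_X(a)<K\}$ and $\{a:m_Y(4\eta/a)<K\}$ are therefore nonempty and relatively open, and they cover the interval by Step 1. Since the interval is connected, they intersect. Fix $a$ in the intersection.

*Step 3: covering.*

For each $x\in X$, fewer than $K$ blocks of $x-w$ have norm at least $a$. The other blocks together have norm at most $a\sqrt K$.

There are at most $n^K$ choices for a set of $K$ blocks that contains the large ones. (If there are fewer than $K$ blocks, take them all.) On such a set, cover the ball of radius $2R$, of dimension at most $pK$, by balls of radius $a$. Since $a\ge2\eta/G$, (F1) gives
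$$\mathcal H(X,2a\sqrt K)\le K\ln n+pK\ln(1+2RG/\eta).$$
Since $b\ge2\eta/R$, the same bound holds for $\mathcal H(Y,2b\sqrt K)$. These two radii satisfy $rs/\eta=16K$. The expression in (8) is therefore at most $CK(pL+\ln n)$. $\square$

## References

B. Amos, L. Xu, and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3, 2011.

S. Bubeck and Y. T. Lee. Black-box optimization with a politician. *ICML*, 2016.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40, 2011.

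H. H. Chin, A. Mądry, G. L. Miller, and R. Peng. Runtime guarantees for regression problems. *ITCS*, 2013.

P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Algorithms with prediction portfolios. *NeurIPS*, 2022.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 50, 2012.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

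I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026. Cited from memory; not used in the proofs.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. *COLT*, 2025.

C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69, 1995.

J. Lin, P. J. Goulart, and L. Furieri. Learning over-relaxation policies for ADMM with convergence guarantees. arXiv:2604.26932, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44, 2015.

D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Preprints on first-order oracle complexity in nondual $\ell_p/\ell_q$ settings, 2026. Cited from memory; not used in the proofs.

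V. Milman and S. Szarek. A geometric lemma and duality of entropy numbers. *Geometric Aspects of Functional Analysis*, 2000.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.

A. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

B. Nguyen, T. Tran, H. D. Nguyen, and T. X. Nghiem. LEAF: A learning-enabled ADMM framework for accelerated convex optimization. arXiv:2606.08993, 2026.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185, 2021.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

R. Sambharya, G. Hall, B. Amos, and B. Stellato. Learning to warm-start fixed-point optimization algorithms. *Journal of Machine Learning Research*, 25, 2024.

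Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

T. Tran, B. Nguyen, and T. X. Nghiem. Learning-enabled acceleration of scenario-based model predictive control. arXiv:2607.12775, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
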